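# A SHORT PROOF OF THE PÁLES–ZEIDAN THEOREM ON SECOND-ORDER ADMISSIBLE VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the continuous selections of a lower semicontinuous set-valued map on a compact space, whose values are closed convex subsets of $\mathbf R^r$ with nonempty interior. Páles and Zeidan described the second-order admissible variations of this set in a tangent direction, and determined when such variations exist. We give a short self-contained proof of both results, based on one choice of step size, one compactness argument, and one partition of unity. The underlying space need only be compact Hausdorff, rather than compact metric. The formula for the support function of the set of variations is then derived and applied to optimality conditions.

## 1. Introduction

Let $X,Y,Z$ be Banach spaces, let $D\subset Z$ be open, and let $\mathbf Q\subset X$ be closed and convex with nonempty interior. For $f:D\to\mathbf R$, $G:D\to X$, and $H:D\to Y$, we are concerned with the problem

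$$(\mathcal P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad G(z)\in\mathbf Q,\ \ H(z)=0.$$

Kawasaki [6] found that second-order necessary conditions for such problems contain an additional term when infinitely many inequalities are involved. This term can be written using the set $V(x,d|\mathbf Q)$ of *second-order admissible variations*. It consists of the $v\in X$ for which there is $\bar\varepsilon>0$ such that

$$x+\varepsilon d+\varepsilon^2(v+w)\in\mathbf Q\qquad\text{whenever }0<\varepsilon<\bar\varepsilon,\ \|w\|<\bar\varepsilon. \tag{1.1}$$

The following multiplier rule explains the role of this set. It will be used only in section 5. Write $f^o$ for Clarke's directional derivative, $\delta^*$ for the support function, and $N$ for the normal cone. Call $(\hat z,h)\in D\times Z$ a *regular critical pair* if

- $f$ is Lipschitz near $\hat z$, the maps $G,H$ are strictly Fréchet differentiable at $\hat z$, and $H'(\hat z)$ has closed range;
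- $f^o(\hat z;h)\le0$ and $H'(\hat z)h=0$;
- $f^{oo}:=\limsup_{\varepsilon\to0+}2\varepsilon^{-2}[f(\hat z+\varepsilon h)-f(\hat z)-\varepsilon f^o(\hat z;h)]$ is finite;
- $G'':=\lim_{\varepsilon\to0+}2\varepsilon^{-2}[G(\hat z+\varepsilon h)-G(\hat z)-\varepsilon G'(\hat z)h]$ exists, as does the analogous limit $H''$.

**THEOREM 1.1** (Páles and Zeidan [8, Corollary 2]). *Let $\hat z$ solve $(\mathcal P)$, let $(\hat z,h)$ be a regular critical pair, and put $x=G(\hat z)$, $d=G'(\hat z)h$. Suppose that $d\in\overline{\rm cone}(\mathbf Q-x)$ and $V(x,d|\mathbf Q)\ne\emptyset$. Then there are $\lambda\ge0$, $x^*\in N(x|\mathbf Q)$, and $y^*\in Y^*$, not all zero, such that*

$$\lambda f^o(\hat z;z)+\langle x^*,G'(\hat z)z\rangle+\langle y^*,H'(\hat z)z\rangle\ge0\qquad(z\in Z), \tag{1.2}$$

$$\lambda f^{oo}+\langle x^*,G''\rangle+\langle y^*,H''\rangle\ge2\,\delta^*(x^*|V(x,d|\mathbf Q)). \tag{1.3}$$

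To use this rule one must be able to compute $V(x,d|\mathbf Q)$. For the cone of nonnegative continuous functions, the closure of this set was computed by Kawasaki [7]. Further treatments of that scalar case appear in [8], in Cominetti and Penot [4], and in Bonnans and Shapiro [1]. Páles and Zeidan [9] settled the case

$$\mathbf Q=\{y\in C(T,\mathbf R^r)\mid y(t)\in Q(t)\ \ \forall t\in T\}, \tag{1.4}$$

where $T$ is compact metric and $Q(\cdot)$ is lower semicontinuous with closed convex values having nonempty interior. Their main result [9, Theorem 3.2] characterizes the variations in a tangent direction by an explicit function $\overline{\rm co}\,\sigma$. Its companion [9, Theorem 3.5] says when variations exist. They returned to the latter question in [10].

Our purpose is to prove these results directly. Both the reduction to support functions and the function $\sigma$ are taken from [9], and the quotient defining $\sigma$ goes back to Kawasaki. No result of those papers is used in sections 2 and 3. The simplification has two sources. First, we do not optimize the step $\varepsilon$ in (1.1), but use a step that is automatically small near the relevant points. Second, we construct a variation from constant vectors, one point of $T$ at a time, so that no estimate involving $\varepsilon$ is needed for existence.

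Section 2 defines $\sigma$ and records its elementary properties. Section 3 proves the two theorems and then computes the closure and the support function of the set of variations. Section 4 compares the argument with earlier ones. Section 5 returns to $(\mathcal P)$.

## 2. Preliminaries from convex analysis

The following assumptions are in force from now on.

- $T$ is a compact Hausdorff space, and $C(T,\mathbf R^r)$ carries the supremum of the Euclidean norm.
- Each $Q(t)\subset\mathbf R^r$ is closed and convex with nonempty interior.
- $Q(\cdot)$ is lower semicontinuous (lsc): $\{t\mid Q(t)\cap O\neq\emptyset\}$ is open for every open $O\subset\mathbf R^r$.
- $\mathbf Q$ is given by (1.4), $x\in\mathbf Q$, and $d\in C(T,\mathbf R^r)$ satisfies $d(t)\in\overline{\rm cone}(Q(t)-x(t))$ for all $t$.

The condition on $d$ follows by evaluation at $t$ from $d\in\overline{\rm cone}(\mathbf Q-x)$, which is the hypothesis of [9]. We abbreviate

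$$V:=V(x,d|\mathbf Q),\qquad K:=T\times\{\xi\in\mathbf R^r\mid|\xi|=1\}.$$

On $T\times\mathbf R^r$ define

$$p(t,\xi):=\delta^*(\xi|Q(t))-\langle\xi,x(t)\rangle\in[0,+\infty],\qquad b(t,\xi):=\langle\xi,d(t)\rangle,$$

and set

$$\mathcal C:=\{p=0,\ b=0\},\qquad\mathcal S:=\{p>0,\ b>0\}.$$

Note that $p(t,\xi)=0$ means $\xi\in N(x(t)|Q(t))$.

**LEMMA 2.1.** *The function $p$ is lsc, and $b\le0$ wherever $p=0$. Consequently $\mathcal S=\{b>0\}$, and $\mathcal C=\{p\le0,\ b\ge0\}$ is closed.*

*Proof.* If $\gamma<\delta^*(\xi|Q(t))$, choose $y\in Q(t)$ with $\langle\xi,y\rangle>\gamma$. This inequality persists on a product $U\times O$ of open neighborhoods of $\xi$ and $y$. Since $Q(s)$ meets $O$ for $s$ near $t$, we have $\delta^*(\zeta|Q(s))>\gamma$ for $(s,\zeta)$ near $(t,\xi)$. Thus $p$ is lsc.

If $p(t,\xi)=0$, then $\langle\xi,\cdot\rangle$ is nonpositive on $Q(t)-x(t)$, hence on its closed conical hull, which contains $d(t)$. □

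Let $e:=-b^2/(4p)$ on $\mathcal S$, with $b^2/\infty=0$, and let $e:=0$ elsewhere. By $\liminf_{u'\to u}e(u')$ we mean $\sup_U\inf_Ue$, where $U$ runs over the neighborhoods of $u$. Define

$$\sigma(u):=\begin{cases}\liminf_{u'\to u}e(u')&\text{if }u\in\mathcal C,\\+\infty&\text{if }u\notin\mathcal C.\end{cases}\tag{2.1}$$

This is the function $\sigma(x,d|Q)$ of [9, (3.3)]. Indeed, $e\le0$ on $\mathcal S$ and $e=0$ off $\mathcal S$. So the lower limit may be taken along $\mathcal S$ if $u\in{\rm cl}\,\mathcal S$, and it equals $0$ otherwise.

**LEMMA 2.2.** *The function $\sigma$ is lsc and positively homogeneous in $\xi$. Moreover,*

$$e\le(p-\varepsilon b)/\varepsilon^2\qquad\text{for every }\varepsilon>0. \tag{2.2}$$

*Proof.* A lower limit is lsc and $\mathcal C$ is closed, so $\sigma$ is lsc. Homogeneity is inherited from $p$ and $b$. Inequality (2.2) is evident if $b\le0$ or $p=+\infty$. Otherwise its right side exceeds its left by $(2p-\varepsilon b)^2/(4p\varepsilon^2)$. □

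As in [9], let ${\rm co}\,\sigma(t,\cdot)$ be the greatest convex minorant of $\sigma(t,\cdot)$. Let $\overline{\rm co}\,\sigma$ be the greatest minorant of ${\rm co}\,\sigma$ that is lsc in $(t,\xi)$. By definition,

$$c\le\sigma\ \Longrightarrow\ c\le\overline{\rm co}\,\sigma\le\sigma\qquad\text{for every continuous $c$ that is convex in }\xi. \tag{2.3}$$

## 3. Second-order admissible variations

The equivalence of (a) and (c) below is the main theorem of [9].

**THEOREM 3.1.** *Under the assumptions of section 2, the following are equivalent for $v\in C(T,\mathbf R^r)$:*

(a) $v\in V$;

(b) *there is $\eta>0$ such that $\langle\xi,v(t)\rangle+\eta|\xi|\le\sigma(t,\xi)$ on $T\times\mathbf R^r$;*

(c) $\langle\xi,v(t)\rangle<\overline{\rm co}\,\sigma(t,\xi)$ *for all $t\in T$ and $\xi\neq0$;*

(d) $\langle\xi,v(t)\rangle<\sigma(t,\xi)$ *on $K$.*

*Proof.* (a)⇒(b). Put $\eta=\bar\varepsilon/2$ and $c(t,\xi)=\langle\xi,v(t)\rangle+\eta|\xi|$. Apply (1.1) to the constant function $w=\eta\xi/|\xi|$ (to $w=0$ if $\xi=0$), evaluate at $t$, and take the inner product with $\xi$. This gives

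$$\varepsilon b+\varepsilon^2c\le p\quad\text{on }T\times\mathbf R^r,\qquad0<\varepsilon\le\eta. \tag{3.1}$$

We must show that $c(u)\le\sigma(u)$ for $u\in\mathcal C$. By (3.1), $c(u)\le0$. Take any $k>-c(u)$. Then $k>0$, and

$$U:=\{c>-k,\ b<2k\eta\}$$

is an open neighborhood of $u$. At a point of $U\cap\mathcal S$, the step $\varepsilon=b/(2k)$ is allowed in (3.1) and yields

$$p\ge\varepsilon b-k\varepsilon^2=\frac{b^2}{4k}.$$

Hence $e\ge-k$ throughout $U$, and so $\sigma(u)\ge-k$. Let $k$ decrease to $-c(u)$.

(b)⇒(c)⇒(d). Apply (2.3) to the same function $c$.

(d)⇒(a). Suppose that $v\notin V$. Then there are $\varepsilon_n\to0+$, $w_n\to0$, and $t_n\in T$ such that $x+\varepsilon_nd+\varepsilon_n^2(v+w_n)$, evaluated at $t_n$, lies outside $Q(t_n)$. Separating this point from $Q(t_n)$, we obtain $u_n=(t_n,\xi_n)\in K$ with

$$0\le p(u_n)<\varepsilon_nb(u_n)+\varepsilon_n^2\gamma_n,\qquad\gamma_n:=\langle\xi_n,v(t_n)+w_n(t_n)\rangle. \tag{3.2}$$

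Pass to a subnet (a subsequence, if $T$ is metric) along which $u_n\to u=(t,\xi)\in K$. Then $\gamma_n\to\langle\xi,v(t)\rangle$. Taking lower limits in (3.2) gives $p(u)\le0$. Dividing by $\varepsilon_n$ first gives $b(u)\ge0$. Thus $u\in\mathcal C$ by Lemma 2.1.

By (2.2) and (3.2), $e(u_n)<\gamma_n$. Therefore $\sigma(u)\le\langle\xi,v(t)\rangle$, contrary to (d). □

Condition (d) says that $V$ is the set of continuous selections of the convex-valued map

$$W(t):=\{y\in\mathbf R^r\mid\langle\xi,y\rangle<\sigma(t,\xi)\ \text{ whenever }|\xi|=1\}.$$

This leads at once to the existence criterion [9, Theorem 3.5].

**THEOREM 3.2.** *Under the assumptions of section 2, the following are equivalent:*

(i) $V\ne\emptyset$;

(ii) $\overline{\rm co}\,\sigma>-\infty$ *on $K$;*

(iii) $\sigma>-\infty$ *on $K$.*

*When they hold, $\{v(t)\mid v\in V\}=W(t)$ for every $t\in T$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii). Since $\sigma$ is lsc and $K$ is compact, $\sigma\ge-M$ on $K$ for some $M\ge0$.

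Fix $t$, and choose a closed ball in $Q(t)$ with center $z$ and radius $\rho>0$. If $(t,\xi)\in\mathcal C\cap K$, then $\langle\xi,z+\rho\xi\rangle\le\langle\xi,x(t)\rangle$, that is, $\langle\xi,z-x(t)\rangle\le-\rho$. Since $\sigma=+\infty$ off $\mathcal C$, it follows that

$$\frac{M+1}{\rho}\,\big(z-x(t)\big)\in W(t).$$

The sets $O_y:=\{t\mid y\in W(t)\}$, $y\in\mathbf R^r$, therefore cover $T$. They are open, because $T\setminus O_y$ is the projection of the compact set $\{(t,\xi)\in K\mid\sigma(t,\xi)\le\langle\xi,y\rangle\}$. Take a continuous partition of unity $\varphi_1,\dots,\varphi_m$ subordinate to a finite subcover $O_{y_1},\dots,O_{y_m}$. By convexity, $v_0:=\sum_i\varphi_iy_i$ is a selection of $W$. Hence $v_0\in V$.

For the last assertion, let $y\in W(t)$. Choose $\varphi\in C(T,[0,1])$ equal to $1$ at $t$ and to $0$ off $O_y$. Then $\varphi y+(1-\varphi)v_0$ belongs to $V$ and has the value $y$ at $t$. □

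This completes the proof of the two main results. The remaining conclusions of [9, section 3], namely Corollary 3.9, Remark 3.4, and Theorem 3.10, follow from them.

**COROLLARY 3.3.** *A function $v\in C(T,\mathbf R^r)$ belongs to ${\rm cl}\,V$ if and only if*

$$\langle\xi,v(t)\rangle\le\overline{\rm co}\,\sigma(t,\xi)\qquad\text{on }T\times\mathbf R^r. \tag{3.3}$$

*If $V\ne\emptyset$, then*

$$\overline{\rm co}\,\sigma(t,\xi)=\delta^*(\xi|W(t))=\sup_{v\in V}\langle\xi,v(t)\rangle. \tag{3.4}$$

*Proof.* By (b) and (2.3), inequality (3.3) holds for $v\in V$, hence for $v\in{\rm cl}\,V$. Conversely, (3.3) implies (ii), so there is $v_0\in V$. For $0<s\le1$, the function $(1-s)v+sv_0$ satisfies (c). Thus $v\in{\rm cl}\,V$.

The second equality in (3.4) comes from Theorem 3.2, and (3.3) gives $\overline{\rm co}\,\sigma(t,\cdot)\ge\delta^*(\cdot|W(t))$. For the reverse inequality, put $q={\rm co}\,\sigma(t,\cdot)$. This function is convex and positively homogeneous, satisfies $q(0)\le0$, and has a linear minorant by (b). The lsc hull of such a function is the support function of

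$$A:=\{y\mid\langle\xi,y\rangle\le q(\xi)\ \ \forall\xi\}$$

[12, Corollary 13.2.1]. If $y\in A$, $y_0\in W(t)$, and $0<s\le1$, then $(1-s)y+sy_0\in W(t)$. So $A\subset{\rm cl}\,W(t)$. Since $\overline{\rm co}\,\sigma(t,\cdot)$ is an lsc minorant of $q$, it is at most $\delta^*(\cdot|A)\le\delta^*(\cdot|W(t))$. □

In view of (3.4), the next formula is an instance of Rockafellar's integral representation [13]; see also Perkkiö [11]. For completeness we prove it, by a gluing argument of the kind used by Bouchitté and Valadier [2].

**THEOREM 3.4.** *Suppose that $V\neq\emptyset$. Let $\mu$ be an $\mathbf R^r$-valued Radon measure on $T$, and put $\nu=|\mu_1|+\dots+|\mu_r|$ and $\theta=d\mu/d\nu$. Then*

$$\delta^*(\mu|V)=\int_T\overline{\rm co}\,\sigma(t,\theta(t))\,d\nu(t). \tag{3.5}$$

*Proof.* Write $g_v=\langle\theta,v\rangle$, so that $\delta^*(\mu|V)=\sup_{v\in V}\int g_v\,d\nu$. By (3.4), the integrand in (3.5) is $g:=\sup_{v\in V}g_v$. Its measurability is checked below, and the inequality $\le$ is then immediate.

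Let $F$ be the closure of $\{g_v\mid v\in V\}$ in $L^1(\nu)$. By (d), the set $V$, and hence $F$, is stable under convex combinations with weights $\varphi,1-\varphi$, where $\varphi\in C(T,[0,1])$. The indicator of any Borel set is a $\nu$-a.e. limit of a sequence of such $\varphi$. By dominated convergence, $F$ is therefore stable under finite maxima.

Fix $v_0\in V$ and consider the functions

$$\max(g_{v_0},g_{v_1},\dots,g_{v_n})-g_{v_0},\qquad v_1,\dots,v_n\in V.$$

They are nonnegative and directed upward, with supremum $g-g_{v_0}$. By the preceding paragraph, their integrals are at most $\delta^*(\mu|V)-\int g_{v_0}\,d\nu$.

Lusin's theorem gives increasing compact sets $L_j$, with $\nu(T\setminus L_j)\to0$, on each of which $\theta$ is continuous. The functions above are continuous on $L_j$; in particular, $g$ is $\nu$-measurable. For a Radon measure, integration commutes with suprema of upward directed families of nonnegative lsc functions [5, Proposition 7.12]. Hence

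$$\int_{L_j}(g-g_{v_0})\,d\nu\le\delta^*(\mu|V)-\int_Tg_{v_0}\,d\nu.$$

Monotone convergence as $j\to\infty$ finishes the proof. □

## 4. Comparison with earlier results and proofs

Let $Q(t)=[0,\infty[$. Then $p(t,1)=+\infty$, $p(t,-1)=x(t)$, and $b(t,-1)=-d(t)$. Put $\mathbf E=-\sigma(\cdot,-1)$, that is,

$$\mathbf E(t)=\begin{cases}\displaystyle\limsup_{s\to t}\frac{\min(d(s),0)^2}{4x(s)}&\text{if }x(t)=d(t)=0,\\[1ex]-\infty&\text{otherwise,}\end{cases}$$

where $0/0=0$. Theorems 3.1 and 3.2 show that $V$ consists of the continuous $v$ with $v>\mathbf E$ pointwise, and that $V\ne\emptyset$ exactly when $\mathbf E<+\infty$ everywhere. The segment argument of Corollary 3.3 identifies ${\rm cl}\,V$ with the continuous $v\ge\mathbf E$. For metric $T$ this is Kawasaki's theorem [7], as recalled in [9, Theorem 1.2].

The proof above differs from that of [9] in three respects.

*The characterization.* In [9] it is reduced to a scalar statement, Lemma 3.3, for whose central equivalence the reader is referred to the proof of the key lemma of [8]. Theorem 3.1 includes all of that work.

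The difficulty in the scalar problem is that (2.2) is an equality at $\varepsilon=2p/b$, and this step need not be small near $\mathcal C$. Kawasaki's formula accordingly singles out the sequences along which it tends to zero, and Lemma 3.7 of [9] has two branches according to its size. The step $b/(2k)$ does not involve $p$ and always tends to zero as a point of $\mathcal C$ is approached. No such distinction is then needed.

*Existence.* In [9] this requires a global bound for the quotient (Lemma 3.6), a second description of $V$ (Lemma 3.7), and the verification of a candidate in both branches (Lemma 3.8). It also uses the separately established fact that ${\rm int}\,\mathbf Q\neq\emptyset$. Theorem 3.2 replaces these steps by a ball in each $Q(t)$ and Browder's partition-of-unity construction of selections [3].

*The support function.* The correspondence between $C$-convex sets and set-valued maps, quoted in [9, section 2], is not needed. The values of the map associated with $V$ come from the same open sets $O_y$.

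*Remark 4.1.* The argument for (d)⇒(a) is the usual compactness argument for lower epi-limits. Epi-limits were applied to the scalar problem by Cominetti and Penot [4]; see also [1]. We claim no novelty for that step. The detailed comparison above is with [9], the only earlier proof of the vector-valued theorem known to us. We have not made a line-by-line comparison with the scalar proofs in [1], [4], [7], and [8].

## 5. Application to optimality conditions

Take $X=C(T,\mathbf R^r)$ in $(\mathcal P)$, with $T$, $Q(\cdot)$, and $\mathbf Q$ as in section 2. The constraint becomes $G(z)(t)\in Q(t)$ for all $t$. We recover [9, Theorem 5.1] in the following form.

**THEOREM 5.1.** *Let $\hat z$ solve this problem, let $(\hat z,h)$ be a regular critical pair, and put $x=G(\hat z)$, $d=G'(\hat z)h$. Suppose that $d(t)\in\overline{\rm cone}(Q(t)-x(t))$ for all $t$ and that $\sigma>-\infty$ on $K$. Then there are $\lambda\ge0$, an $\mathbf R^r$-valued Radon measure $\mu$, and $y^*\in Y^*$, not all zero, such that (1.2) holds with $x^*=\mu$ and*

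$$\lambda f^{oo}+\int_T\langle G''(t),d\mu(t)\rangle+\langle y^*,H''\rangle\ge2\int_T\overline{\rm co}\,\sigma(t,\theta(t))\,d\nu(t), \tag{5.1}$$

*where $\nu$ and $\theta$ are as in Theorem 3.4. Moreover, $\theta(t)\in N(x(t)|Q(t))$ for $\nu$-a.e. $t$.*

*Proof.* By Theorem 3.2, $V\neq\emptyset$. It then follows from (1.1) that ${\rm int}\,\mathbf Q\ne\emptyset$ and $d\in\overline{\rm cone}(\mathbf Q-x)$. Thus Theorem 1.1 applies. Represent $x^*$ by a Radon measure $\mu$. Then (3.5) turns (1.3) into (5.1).

The left side of (5.1) is finite, so $\overline{\rm co}\,\sigma(t,\theta(t))<+\infty$ for $\nu$-a.e. $t$. The set $\mathcal C$ is closed, and its sections $N(x(t)|Q(t))\cap\{d(t)\}^\perp$ are convex. Hence $\overline{\rm co}\,\sigma=+\infty$ off $\mathcal C$, and $(t,\theta(t))\in\mathcal C$ for $\nu$-a.e. $t$. □

*Example.* Let $T=[0,1]$, $Q(t)=\,]-\infty,0]$, $x(t)=-t^\alpha$ with $\alpha>0$, and $d(t)=t$. The only point of $\mathcal C\cap K$ is $(0,1)$, and $e(t,\xi)=-\xi t^{2-\alpha}/4$ for $t,\xi>0$. Consequently,

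$$V=\begin{cases}\{v\mid v(0)<0\}&\text{if }\alpha<2,\\ \{v\mid v(0)<-1/4\}&\text{if }\alpha=2,\\ \emptyset&\text{if }\alpha>2.\end{cases}$$

For $\alpha=2$ and $\mu$ the unit mass at $0$, the right side of (5.1) equals $-1/2$. The minimizing step $2p/b=2t^{\alpha-1}$ tends to zero with $t$ only when $\alpha>1$. The step $t/(2k)$ used in Theorem 3.1 does so for every $\alpha$.

## REFERENCES

[1] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] G. BOUCHITTÉ AND M. VALADIER, *Integral representation of convex functionals on a space of measures*, J. Funct. Anal., 80 (1988), pp. 398–420.

[3] F. E. BROWDER, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., 177 (1968), pp. 283–301.

[4] R. COMINETTI AND J.-P. PENOT, *Tangent sets of order one and two to the positive cones of some functional spaces*, Appl. Math. Optim., 36 (1997), pp. 291–312.

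[5] G. B. FOLLAND, *Real Analysis*, 2nd ed., Wiley, New York, 1999.

[6] H. KAWASAKI, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[7] H. KAWASAKI, *The upper and lower second order directional derivatives of a sup-type function*, Math. Programming, 41 (1988), pp. 327–339.

[8] ZS. PÁLES AND V. ZEIDAN, *Nonsmooth optimum problems with constraints*, SIAM J. Control Optim., 32 (1994), pp. 1476–1502.

[9] ZS. PÁLES AND V. ZEIDAN, *Optimum problems with certain lower semicontinuous set-valued constraints*, SIAM J. Optim., 8 (1998), pp. 707–727.

[10] ZS. PÁLES AND V. ZEIDAN, *Critical and critical tangent cones in optimization problems*, Set-Valued Anal., 12 (2004), pp. 241–258.

[11] A.-P. PERKKIÖ, *Conjugates of integral functionals on continuous functions*, arXiv:1701.03745, 2017.

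[12] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] R. T. ROCKAFELLAR, *Integrals which are convex functionals, II*, Pacific J. Math., 39 (1971), pp. 439–469.
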